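# The $N^{-1/3}$ Barrier for Locally Optimal Rank-1 Probabilistic Factorizations under L2-loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the product distribution closest in Frobenius norm to an $N\times N$ probability matrix. This is the rank-1 case of the factorization problem of Hazan and Shashua, whose update rule is intended to return a locally optimal solution. We show that for any fixed $c<1/3$, unless P = NP, no polynomial-time algorithm always returns a matrix whose correlation with some local optimum is at least $N^{-c}$. The exponent is sharp: a closed formula has correlation at least $N^{-1/3}/5$ with the global optimum. Finding an approximate stationary point, with the tolerance given in binary, is CLS-complete. The optimal rank-1 loss has a polynomial-time approximation scheme, but no fully polynomial one unless P = NP.

## 1 Introduction

Our subject is the $L_2$ aspect model of Hazan and Shashua (2007):

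$$\min_{P\in\mathcal Q_k}\|G-P\|_F^2,\qquad \mathcal Q_k=\Big\{\sum_{j=1}^k\lambda_j\otimes_{i=1}^d u_i^j\Big\}. \tag{1}$$

Here $G$ is a non-negative $d$-way array with unit sum, and $\lambda$ and all the $u_i^j$ are probability vectors. They call the problem pNTF, or pNMF when $d=2$. For $d=2$, $k=1$ and an $N\times N$ matrix $G$ it reads

$$\min_{u,v\ge0}\ f(u,v)=\|G-uv^\top\|_F^2\quad s.t.\quad u^\top\mathbf 1=v^\top\mathbf 1=1. \tag{2}$$

Hazan and Shashua prove that if $G=P_0+E$ with $P_0$ in the model and $\|E\|_\infty\le\epsilon$, then the global optimum is within $2\sqrt\epsilon$ of $P_0$. They also give an update rule, described as producing a locally optimal solution, with no bound on the number of updates. For eqn. 2 the rule is

$$u\leftarrow\Pi\big(Gv/\|v\|^2\big),\qquad v\leftarrow\Pi\big(G^\top u/\|u\|^2\big), \tag{3}$$

where $\Pi$ is the Euclidean projection onto the probability simplex. We ask how far an efficient algorithm can improve on this rule.

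Eqn. 2 lies between two easy problems. Under relative entropy, as in pLSA (Hofmann, 1999), the solution is the product of the marginals. Without the unit-sum constraints, it is the leading singular pair of $G$.

The closest hardness results change the rank, the data or the loss. Non-negative matrix factorization is NP-hard when the rank is part of the input (Vavasis, 2009), and also at rank two (Vandaele, 2026). At rank one it is NP-hard for signed data (Gillis & Glineur, 2014) and under an $L_1$ loss (Seraghiti et al., 2026). These results concern global optima. For local optima, Ahmadi and Zhang (2022) prove hardness for general quadratic programs over polytopes. To our knowledge the complexity of eqn. 2 was unknown, even for the global optimum. We make two contributions.

[1]: We determine, up to a factor $N^{o(1)}$ and assuming P ≠ NP, the correlation with a local optimum of eqn. 2 that polynomial time can guarantee. It is $N^{-1/3}$. Thus even local optimality cannot be achieved efficiently in the worst case.

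[2]: We delimit two weaker goals. The rank-1 loss can be approximated within any fixed factor $1+\delta$, which nearly preserves the $2\sqrt\epsilon$ bound. Stationarity within a tolerance $\sigma$ can be reached in time polynomial in $N$ and $1/\sigma$, but is CLS-complete when $\sigma$ is given in binary.

Sections 2 and 3 treat eqn. 2. Section 4 extends the hardness of the global optimum to every fixed $k$ and $d$.

## 2 The Limit on Locally Optimal Solutions

A *local optimum* is a matrix $P=uv^\top$ such that $(u,v)$ is a local minimizer of eqn. 2, not necessarily strict. For non-zero matrices let

$$\mathrm{corr}(Z,P)=\frac{\langle Z,P\rangle}{\|Z\|_F\|P\|_F}.$$

We construct one matrix that holds many instances of the independent set problem. Let $\Gamma_1,\dots,\Gamma_r$ be graphs with adjacency matrices $W_g$, each with at most $n$ vertices and with $n'$ vertices in total. Let $1\le K_g\le n$ be integers. Call $g$ a *yes-instance* if $\Gamma_g$ has an independent set of size $K_g$. Put

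$$M_g=(2K_g-1)(I+2W_g)-2\,\mathbf 1\mathbf 1^\top .$$

Up to scaling and the weight on the edges, this is the Motzkin–Straus matrix with a half-integer threshold used by Ahmadi and Zhang (2022). The idea of making every local minimizer reveal the answer is also theirs. As in Vandaele (2026), the graph will enter as a small perturbation of the identity.

Choose a positive integer $\ell$ such that

$$m:=20n(\ell+r)\le \ell^2/4,$$

and let $N=\ell^2+1+n'$. Define the $N\times N$ matrices

$$T=\mathrm{diag}\Big(\tfrac1\ell\mathbf 1_{\ell^2},\ \tfrac1\ell\mathbf 1_{\ell^2}^\top,\ I-\tfrac{M_1}{N^2},\ \dots,\ I-\tfrac{M_r}{N^2}\Big),\qquad G=\frac{T+\beta\,\mathbf 1\mathbf 1^\top}{m}, \tag{4}$$

where $\beta$ gives $G$ unit sum.

The first two blocks of $T$ are a long column and a long row, which we call the *arms*. A rank-1 matrix that uses both arms also fills the large rectangle between them. The unit-sum constraint forces every local optimum to do this. It therefore stays in contact with two blocks of singular value exactly one, and it can settle on a graph only if that graph offers more than one. Only yes-instances do.

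**Proposition 1** *The matrix $G$ in eqn. 4 is a probability matrix. Let $P$ be any local optimum. If there is no yes-instance, then $P$ vanishes on the rows and columns of all the graphs. Otherwise, let $P'$ be obtained from $P$ by deleting the rows and columns of the yes-instances. Then*

$$\|P'\|_F\le \frac{2m}{\ell^2}\,\|P\|_F .$$

Proof: see Appendix. □

Even a weak correlation with $P$ is then enough to discard one of the $r$ instances safely. This yields our main result.

**Proposition 2** *Fix $c<1/3$. Suppose a polynomial-time algorithm, given an $N\times N$ probability matrix $G$, always returns a non-zero matrix $Z$ with $\mathrm{corr}(Z,P)\ge N^{-c}$ for some local optimum $P$. Then P = NP. This holds even if $G$ is required to be the empirical distribution of at most $N^6$ observations.*

Proof: see Appendix. □

The output $Z$ need not have rank one or be non-negative. If $\|Z-P\|_F\le\theta\|P\|_F$ with $\theta<1$, then $\mathrm{corr}(Z,P)\ge\sqrt{1-\theta^2}$. So it is NP-hard to approximate a local optimum within any fixed relative error below one, while the zero matrix has relative error one.

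The exponent in Proposition 2 cannot be improved.

**Proposition 3** *Let $G$ be an $N\times N$ probability matrix and $P$ a global optimum of eqn. 2. Then*

$$Z=\frac{G}{\|G\|_F}+\frac{\mathbf 1\mathbf 1^\top}{N}\qquad\text{satisfies}\qquad \mathrm{corr}(Z,P)\ge\tfrac12(10N)^{-1/3}>\tfrac15N^{-1/3}.$$

Proof: see Appendix. □

## 3 Rank-1 pNMF via Spectral Enumeration

Although the optimum cannot be located, its loss can be nearly matched. We search a grid in a leading singular subspace, a technique used for non-negative sparse PCA by Asteris et al. (2014). The maximum-likelihood solution supplies the center and the scale of the grid.

**Algorithm 1** *The input is an $N\times N$ probability matrix $G$ and an accuracy $0<\delta\le1$.*

1. *Set $p=G\mathbf 1$, $P_1=p\,(G^\top\mathbf 1)^\top$ and $D=\|G-P_1\|_F$. If $D=0$, return $P_1$.*
2. *Set $q=\lceil(34/\delta)^2\rceil$. Compute a rational matrix $G_q$ of rank at most $q$, within Frobenius distance $D/(3\sqrt{Nq})$ of a rank-$q$ truncated SVD of $G$.*
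3. *In the column space of $G_q$, lay a grid that comes within $\delta D/(6\sqrt N)$ of every point of that space at distance at most $7\sqrt N D$ from $p$.*
4. *For each grid point $y$, set $u=\Pi(y)$ and $v=\Pi(G^\top u/\|u\|^2)$. Return the best $uv^\top$.*

**Proposition 4** *Algorithm 1 runs in time $(N/\delta)^{O(1/\delta^2)}$ times a polynomial in the input length. Its output $P$ satisfies*

$$\|G-P\|_F\le(1+\delta)\min_{X\in\mathcal Q_1}\|G-X\|_F .$$

*If the probability matrix $G$ equals $P_0+E$ with $P_0\in\mathcal Q_1$ and $\|E\|_\infty\le\epsilon$, then $\|P-P_0\|_\infty\le(2+2\delta)\sqrt\epsilon$.*

Proof: see Appendix. □

At rank one, then, the noise guarantee of the $L_2$ estimator is essentially available in polynomial time, although the estimator itself is NP-hard to approximate.

### 3.1 Finding a Stationary Point

Call a feasible pair $(u,v)$ *$\sigma$-stationary* if

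$$u_i>0\ \Longrightarrow\ \frac{\partial f}{\partial u_i}\le\frac{\partial f}{\partial u_j}+\sigma\quad\text{for all } j,$$

and likewise for $v$. The $0$-stationary pairs are exactly the fixed points of eqn. 3.

In a sweep of eqn. 3, the update of $v$ to $v^+$ lowers $f$ by at least $\|v-v^+\|^2/N$, by strong convexity. It changes each $\partial f/\partial u_i$ by at most $6\|v-v^+\|$. Since $f\le2$, the rule reaches a $\sigma$-stationary pair within $O(N/\sigma^2)$ sweeps.

The next result shows that no algorithm can replace $1/\sigma$ by $\log(1/\sigma)$, unless every problem in the class CLS = PPAD ∩ PLS is solvable in polynomial time.

**Proposition 5** *Given a probability matrix $G$ and $\sigma>0$ in binary, finding a $\sigma$-stationary pair of eqn. 2 is CLS-complete, even for symmetric $G$.*

Proof: see Appendix. □

No condition is placed on the loss of the pair. The proof must therefore make every stationary point informative, including the saddle points.

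## 4 Beyond Rank-1 Matrices

Additional components can be tied down by heavy diagonal entries, and additional modes can be made uniform. This carries the hardness of the global optimum over to eqn. 1.

**Proposition 6** *For every fixed $k\ge1$ and $d\ge2$, it is strongly NP-hard to decide whether the optimal value of eqn. 1 is at most a given rational number. Unless P = NP, the problem has no fully polynomial approximation scheme.*

Proof: see Appendix. □

In particular, unless P = NP, the running time in Proposition 4 cannot be made polynomial in $1/\delta$.

## 5 Summary

Rank-1 factorization is easy under an $L_2$ loss without unit-sum constraints, and easy under relative entropy with them. Under an $L_2$ loss with the constraints, and assuming P ≠ NP, no polynomial-time algorithm improves on the correlation exponent of the formula in Proposition 3. A near-optimal loss and moderately accurate stationarity remain attainable.

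These are worst-case results, and the hard inputs are far from rank one in relative Frobenius norm. For $k\ge2$ we prove hardness only for the global optimum. Whether Proposition 2 extends to local optima with $k\ge2$ remains open.

## A Proofs of Propositions

**A weighted form of the problem.** Let $H$ be a symmetric matrix, let $\mu,\nu$ be positive integer vectors with $\|\mu\|^2=\|\nu\|^2=N$, and let $m>0$. Split $N$ rows into consecutive groups of sizes $\mu_i^2$. Let the $i$th column of $R$ equal $1/\mu_i$ on group $i$ and zero elsewhere. Define $S$ from $\nu$ in the same way. Then $R$ and $S$ have orthonormal columns, and $R\mu=S\nu=\mathbf 1$. The matrix

$$G=\frac{RHS^\top+\beta\,\mathbf 1\mathbf 1^\top}{m},\qquad \beta=\frac{m-\mu^\top H\nu}{N^2}, \tag{5}$$

has unit sum. It is non-negative whenever $H+\beta\mu\nu^\top\ge0$.

For $a,b\ge0$ write $A=\mu^\top a$ and $B=\nu^\top b$. If $AB=m$, then $u=Ra/A$ and $v=Sb/B$ are probability vectors, and

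$$m^2f(u,v)=F(a,b)+\text{const},\qquad F(a,b)=\|a\|^2\|b\|^2-2a^\top Hb .$$

A local optimum is a fixed point of eqn. 3, so $u$ and $v$ are constant on groups. It therefore comes from a local minimizer $(a,b)$ of $F$ on $\{a,b\ge0,\ AB=m\}$. Rescale so that $\|a\|^2=\|b\|^2=s$. The gradient of $AB$ is non-zero on the support, so the KKT conditions hold with the Lagrangian $F-2\tau AB$ for some $\tau$:

$$sa=(Hb+\tau B\mu)_+,\qquad sb=(Ha+\tau A\nu)_+ . \tag{6}$$

**Proof of Proposition 1:** Eqn. 4 is eqn. 5 with

$$\mu=(\ell,1,\mathbf 1),\qquad \nu=(1,\ell,\mathbf 1),\qquad H=\mathrm{diag}(1,\,1,\,I-M/N^2),$$

where $M=\mathrm{diag}(M_1,\dots,M_r)$. Thus $H$ has $r+2$ diagonal blocks, the first two being the arms.

The condition $m\le\ell^2/4$ gives $\ell\ge80n$, $n'\le\ell^2/80$ and $N\le2\ell^2$. The entries of $M$ are at most $4n$ in absolute value, so $0\prec H\prec2I$ and

$$N^2\beta\ge m-2\ell-2n'\ge16n. \tag{7}$$

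Hence $G\ge0$. We use three facts about $M$.

(i) For a yes-instance, the unit-norm indicator $w$ of an independent set of size $K_g$ satisfies $w^\top M_gw=-1$.

(ii) By Motzkin and Straus (1965), $x^\top(I+W_g)x\ge(\mathbf 1^\top x)^2/\alpha_g$ for $x\ge0$, where $\alpha_g$ is the independence number. So a no-instance has $x^\top M_gx\ge0$ for all $x\ge0$. Consequently, if $a',b'\ge0$ vanish on the yes-instances, then

$$a'^\top Hb'\le\sqrt{a'^\top Ha'}\,\sqrt{b'^\top Hb'}\le\|a'\|\,\|b'\|. \tag{8}$$

(iii) Since $M\equiv I\pmod2$, every principal submatrix of $M$ is non-singular.

Let $(a,b)$ represent a local optimum. Eqn. 6 gives $s^2=a^\top Hb+\tau m$. If $\tau\le0$, then $s\le2$, and for $i=1,2$ we have $sa_i\le b_i$ and $sb_i\le a_i$. In that case $a_i$ and $b_i$ vanish together. They cannot vanish on both arms, since that would give $m=AB\le sn'<m$.

*Case $\tau<0$.* We show that this case does not occur. Call a block *active* if $a$ or $b$ is non-zero on it.

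Suppose that four blocks are active. Then there is a non-zero diagonal matrix $J$, constant on each block and supported on these four, such that

$$\mu^\top Ja=\nu^\top Jb=a^\top Ja+b^\top Jb=0 .$$

The pair $(a+tJa,\ b+tJb)$ is feasible for small $|t|$, and $J$ commutes with $H$. Taking inner products of eqn. 6 with $Ja$ and $Jb$ and adding gives $a^\top JHb=0$. Doing the same with $J^2a$ and $J^2b$ gives

$$s\big(\|Ja\|^2+\|Jb\|^2\big)-2a^\top J^2Hb=\tau\big(B\mu^\top J^2a+A\nu^\top J^2b\big)<0 .$$

By the AM–GM inequality,

$$\|a+tJa\|^2\,\|b+tJb\|^2\le\Big(s+\tfrac{t^2}2\big(\|Ja\|^2+\|Jb\|^2\big)\Big)^2 .$$

So $F$ decreases for small $t\ne0$, a contradiction.

Hence at most three blocks are active. If $a_1=0$, then $A\le\sqrt{3ns}$ and $B\le\sqrt{Ns}$, so $AB\le2\ell\sqrt{6n}<m$. The same bound holds if $b_2=0$. Thus $a_1,a_2,b_1,b_2>0$, and eqn. 6 gives

$$(s-1)(a_i+b_i)=\tau(B\mu_i+A\nu_i),\qquad i=1,2. \tag{9}$$

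In particular $s<1$. Let $z$ be a unit vector supported on the arms and orthogonal to $a+b$. By eqn. 9, $B\mu^\top z+A\nu^\top z=0$. So $(z,z)$ is tangent to the constraint $AB=m$, and $(\mu^\top z)(\nu^\top z)\le0$.

Along $(a+tz,\ b+tz)$, the product of the squared norms is at most $(s+t^2)^2$, the term $a^\top Hb$ grows by $t^2$, and $AB$ does not grow. The Lagrangian therefore changes by at most $2(s-1)t^2+t^4$. This contradicts the second-order necessary condition in the four positive variables $a_1,a_2,b_1,b_2$.

*Case $\tau=0$.* An active arm gives $s=1$. Eqn. 6 implies

$$(a-Hb)^\top(b-a)\ge0\qquad\text{and}\qquad(b-Ha)^\top(a-b)\ge0 .$$

Adding these gives $(a-b)^\top(I+H)(a-b)\le0$, so $a=b$. The graph part $x$ of $a$ then satisfies $(Mx)_i=0$ on its support, so $x=0$ by (iii). Thus $a=(\cos\phi_0,\sin\phi_0,0)$ with

$$m=AB=\ell+\tfrac12(\ell^2+1)\sin2\phi_0 .$$

It follows that $0<\sin2\phi_0<1/2$, so the right side has non-zero derivative in $\phi_0$.

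Suppose there is a yes-instance. Take $w$ from (i), extended by zeros, and put

$$y(\phi,t)=\big(\sqrt{1-t^2}\cos\phi,\ \sqrt{1-t^2}\sin\phi,\ tw\big),\qquad\text{so that}\quad F(y,y)=-1-\frac{2t^2}{N^2}. \tag{10}$$

By the implicit function theorem, $(y,y)$ is feasible for small $t\ge0$ along a continuous curve $\phi(t)$ with $\phi(0)=\phi_0$. This contradicts local optimality. So $\tau=0$ occurs only when there is no yes-instance, and then $x=0$.

*Case $\tau>0$.* The four arm coordinates are positive, so eqn. 9 holds and $s>1$. Solving eqn. 6 on the arms gives

$$(s^2-1)a_1\ge s\tau B\ell,\qquad (s^2-1)b_2\ge s\tau A\ell .$$

Multiply these and use $A\ge\ell a_1$ and $B\ge\ell b_2$. We obtain

$$\tau\ell^2\le\frac{s^2-1}{s}\le2(s-1).$$

Let $a',b'$ be $a,b$ with the yes-instances set to zero. Since $H$ is block diagonal, eqns. 6 and 8 give

$$s\big(\|a'\|^2+\|b'\|^2\big)=2a'^\top Hb'+\tau\big(B\mu^\top a'+A\nu^\top b'\big)\le\|a'\|^2+\|b'\|^2+2\tau m .$$

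Hence $\|a'\|^2+\|b'\|^2\le4m/\ell^2\le1$. Without a yes-instance the left side would equal $2s>2$. So a yes-instance exists, and

$$\frac{\|P'\|_F}{\|P\|_F}=\frac{\|a'\|\,\|b'\|}{s}\le\frac{2m}{\ell^2}.\qquad\square$$

**Proof of Proposition 2:** We decide the independent set problem on $n$ vertices by pruning its search tree, in the manner familiar from the theory of approximable sets (Beigel et al., 1995). We may assume $c>0$.

Since $c<1/3$, there is an integer $j$, polynomial in $n$, with $j^2\ge160n$ and $82n/j^2<(2j^6)^{-c}$. Put $r=j^4$ and $\ell=j^3$. Then $m\le40nj^4\le\ell^2/4$ and $N\le2j^6$.

Given $r$ instances, build $G$ as in eqn. 4. Its entries have the common denominator $m\ell N^4\le N^6$. Run the algorithm to obtain $Z$. Define the *weight* of an instance as the fraction of $\|Z\|_F^2$ lying in its rows or columns. The weights sum to at most 2, so the lightest instance has weight at most $2/r$.

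If the lightest instance were the only yes-instance, Proposition 1 would give, for every local optimum $P$,

$$\mathrm{corr}(Z,P)\le\sqrt{2/r}+2m/\ell^2\le82n/j^2<N^{-c}.$$

This contradicts the guarantee. Discarding the lightest instance therefore does not change whether a yes-instance is present.

Now keep a list of instances, starting with the input. In each round, replace every $(\Gamma,K)$ by two instances: remove a vertex and keep $K$, or remove that vertex with its neighbors and decrease $K$ by one. Answer yes if some target becomes zero. Drop any instance whose target exceeds its number of vertices. While at least $r$ instances remain, take $r$ of them and discard one as above.

Within $n$ rounds we either answer yes or empty the list, in which case we answer no. This takes at most $2rn$ calls, each on an input of polynomial size. □

**Proof of Proposition 3:** Let $\gamma=\|G\|_\infty=G_{ij}$ and $\kappa=\langle G,P\rangle/\|P\|_F$. For every $X\in\mathcal Q_1$,

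$$\kappa^2\ge2\langle G,P\rangle-\|P\|_F^2\ge2\langle G,X\rangle-\|X\|_F^2 .$$

For uniform $X$ the right side is $1/N^2$. Hence $\kappa\ge1/N$ and $\kappa\ge\|P\|_F/2$.

Next take $X=uv^\top$ with $u=\sqrt\gamma\,e_i+(1-\sqrt\gamma)\mathbf 1/N$, and $v$ defined likewise from $e_j$. This gives $\kappa^2\ge2\gamma^2-(\gamma+1/N)^2$, which exceeds $\gamma^2/2$ when $\gamma\ge5/N$. Together with $\kappa\ge1/N$, it shows that $\kappa\ge\gamma/5$ in all cases.

Since $\|G\|_F^2\le\gamma$, we have

$$\mathrm{corr}(G,P)^2\ge\frac{\kappa^2}{\gamma}\ge\frac{\|P\|_F}{10},\qquad \mathrm{corr}(\mathbf 1\mathbf 1^\top,P)=\frac1{N\|P\|_F}.$$

Multiplying shows that one of these two positive correlations is at least $(10N)^{-1/3}$. The claim follows from $\|Z\|_F\le2$. □

**Proof of Proposition 4:** Let $P^*$ be optimal and put $\Delta=\|G-P^*\|_F$. Every $uv^\top\in\mathcal Q_1$ satisfies $u-p=(uv^\top-G)\mathbf 1$, so

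$$\|u-p\|\le\sqrt N\,\|G-uv^\top\|_F, \tag{11}$$

and likewise for $v$. Hence $\Delta\le D\le3\sqrt N\Delta$.

The squared singular values of $G$ after the first sum to at most $\Delta^2$. So $Y=G-G_q$ has Frobenius norm at most $2\Delta$ and spectral norm at most $2\Delta/\sqrt q$.

Let $\tilde P=\tilde u\tilde v^\top$ be a point of $\mathcal Q_1$ closest to $G_q$. Then $\|G_q-\tilde P\|_F\le\|G_q-P^*\|_F\le3\Delta$. The matrix $P^*-\tilde P$ has rank at most two and Frobenius norm at most $6\Delta$. Therefore

$$\|G-\tilde P\|_F^2\le\Delta^2+2\langle Y,P^*-\tilde P\rangle\le\big(1+24\sqrt{2/q}\,\big)\Delta^2\le(1+\delta/2)^2\Delta^2 .$$

We have $\tilde u=\Pi(\tilde y)$, where $\tilde y=G_q\tilde v/\|\tilde v\|^2$ lies in the column space of $G_q$. Moreover,

$$\|\tilde y-\tilde u\|=\frac{\|(G_q-\tilde P)\tilde v\|}{\|\tilde v\|^2}\le3\sqrt N\Delta,$$

and eqn. 11 gives $\|\tilde u-p\|\le4\sqrt N\Delta$. So some grid point $y$ is within $\delta\Delta/2$ of $\tilde y$. Since $\Pi$ is non-expansive, $\|G-\Pi(y)\tilde v^\top\|_F\le(1+\delta)\Delta$. Step 4 replaces $\tilde v$ by the best vector for $\Pi(y)$, which is no worse. The grid needs at most $O(N\sqrt q/\delta)^q$ points.

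For the last claim, note that $\Delta^2\le\|E\|_F^2\le\|E\|_1\|E\|_\infty\le2\epsilon$, where $\|\cdot\|_1$ is the entrywise norm. Expanding $\|G-P\|_F^2\le(1+3\delta)\|E\|_F^2$, as in the argument of Hazan and Shashua, gives

$$\|P-P_0\|_F^2\le2\langle E,P-P_0\rangle+6\delta\epsilon\le(4+6\delta)\epsilon\le(2+2\delta)^2\epsilon .\qquad\square$$

**Proof of Proposition 5:** Finding an approximate KKT point of a smooth, efficiently computable function on a polytope is in CLS (Fearnley et al., 2022).

For hardness we use Theorem 3 of Ghosh and Hollender (2024). Given a symmetric rational $n\times n$ matrix $Q$ and $\sigma_0>0$ in binary, it is CLS-hard to find a probability vector $\bar x$ such that

$$\bar x_i>0\ \Longrightarrow\ (Q\bar x)_i\le(Q\bar x)_j+\sigma_0\quad\text{for all }j. \tag{12}$$

After positive scaling and adding a multiple of $\mathbf 1\mathbf 1^\top$, we may assume $0.05\le Q_{ij}\le0.07$ and $\sigma_0\le1$.

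Let $L=L_0n$, where the integer $L_0$ is a sufficiently large absolute constant. Below, $O(\cdot)$ hides absolute constants. The notation $o(\cdot)$ refers to $L_0\to\infty$, uniformly over the instance and the stationary pair. In eqn. 5 take $m=10L^2$, $\mu=\nu=(L,7L,\mathbf 1)$, and

$$H=\begin{pmatrix}H_0&t\,e_1\mathbf 1^\top\\ t\,\mathbf 1e_1^\top&I-Q/m\end{pmatrix},\qquad H_0=\frac1{20}\begin{pmatrix}17&9\\9&-7\end{pmatrix},\qquad t=\frac{\sigma_0}{m^2}.$$

The matrix $H_0$ has the unit eigenvectors $w=(3,1)/\sqrt{10}$ and $z=(-1,3)/\sqrt{10}$, with eigenvalues $1$ and $-1/2$. Put $\omega=\mu/\sqrt m$. Its first two coordinates form the vector $\omega_0=w+2z$.

Since $\omega_0^\top H_0\omega_0=-1$ and $\|\omega_0\|^2=5$, we have $m\beta=0.08+o(1)$. Also $H_0+\frac1{14}\omega_0\omega_0^\top\ge0$ entrywise. Hence $G$ is a symmetric probability matrix.

*Step 1: approximate equations.* Let $(u,v)$ be $\sigma$-stationary, and put $\alpha=\frac12u^\top\nabla_uf=\frac12v^\top\nabla_vf$. In each coordinate, $\|v\|^2u$ is within $\sigma$ of $(Gv+\alpha\mathbf 1)_+$, a vector in the range of $R$. The same holds with $u$ and $v$ exchanged. The norms of $u,v,R^\top u,R^\top v$ all lie in $[N^{-1/2},1]$. In particular, $u$ and $v$ are within $\sigma\,\mathrm{poly}(N)$ of the range of $R$.

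Put $a=\lambda\sqrt m\,R^\top u$ and $b=\lambda^{-1}\sqrt m\,R^\top v$, with $\lambda>0$ chosen so that $\|a\|^2=\|b\|^2=s$. Let $\tau=m(\beta+m\alpha)$ and $K=H+\tau\omega\omega^\top$. Applying $R^\top$ and rescaling gives

$$\|sa-(Kb)_+\|\le\xi,\qquad \|sb-(Ka)_+\|\le\xi,\qquad(\omega^\top a)(\omega^\top b)=1, \tag{13}$$

with $\xi=\sigma\,\mathrm{poly}(N)$. The last $n$ groups are singletons, so stationarity also gives

$$(sa-Hb)_i\le(sa-Hb)_j+\xi\qquad\text{for } i,j>2\text{ with } a_i>0. \tag{14}$$

Choose $\sigma$ so that we may take $\xi=t^2$. Write $a=(a_0,x)$ and $b=(b_0,y)$ with $a_0,b_0\in\mathbb R^2$.

*Step 2: $s$ and $\tau$ are bounded.* We have $5\le\|\omega\|^2\le6$ and $\|H\|\le1.1$. Eqn. 13 gives $s\ge1/6$.

If $\tau\le0$, then $s^{3/2}\le\|Hb\|+\xi$, so $s\le4$. If $\tau>0$, then $\|sa-\tau(\omega^\top b)\omega\|\le2\sqrt s$, and likewise for $b$. Were $s\ge4$, both $a$ and $b$ would lie within $30^\circ$ of $\omega$, making $\omega^\top a$ and $\omega^\top b$ both exceed one. So $s\le4$ in every case, and $\omega^\top a,\ \omega^\top b\in[1/5,5]$.

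A large positive $\tau$ now contradicts $\|sa\|\le8$. A large negative $\tau$ gives $a_0=O(\xi)$ and hence $\omega^\top a=o(1)$, also a contradiction. Thus $\tau=O(1)$.

*Step 3: localization.* We claim that

$$a_0,b_0=w+o(1),\qquad \|x\|,\|y\|=o(1),\qquad s=1+o(1),\qquad\tau=o(1). \tag{15}$$

By Step 2, it suffices to identify every limit point of $(a_0,b_0,s,\tau)$ as $L_0\to\infty$. Eqn. 13 gives $sx=y+o(1)$ and $sy=x+o(1)$ in norm. With $K_0=H_0+\tau\omega_0\omega_0^\top$, a limit point therefore satisfies

$$sa_0=(K_0b_0)_+,\qquad sb_0=(K_0a_0)_+,\qquad(\omega_0^\top a_0)(\omega_0^\top b_0)=1 .$$

It also satisfies $\|a_0\|^2,\|b_0\|^2\le s$, with equality when $s\ne1$.

We first show that $a_0,b_0>0$. This is clear for $\tau>1/14$, since then $K_0>0$ entrywise. For $\tau\le1/14$ we have $\omega_0^\top(K_0)_+\omega_0\le-1+25/14<1$. If $a_0$ were a multiple of $e_i$, then

$$a_0b_0^\top=\frac{\|a_0\|^2}{s}\,e_ie_i^\top(K_0)_+\le(K_0)_+,$$

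which contradicts $\omega_0^\top a_0b_0^\top\omega_0=1$. The same argument applies to $b_0$.

The positive parts can now be dropped. Write $(a_0+b_0)/2=\rho w+\zeta z$ and $C=\rho+2\zeta$. Then $\rho>0$ and $\rho^2+\zeta^2\le s$, and AM–GM gives $C\ge1$. The equations yield

$$(s-1)\rho=\tau C,\qquad (s+\tfrac12)\zeta=2\tau C .$$

If $\tau<0$, then $s<1$ and $\zeta<0$, so $C<\rho<1$, which is impossible.

Hence $\tau\ge0$, $s\ge1$ and $K_0\succeq-\frac12I$. Since $K_0(a_0-b_0)=-s(a_0-b_0)$, we get $a_0=b_0$ and $C=1$. If $\tau>0$, then $s>1$ and $\zeta>0$, so $s=\rho^2+\zeta^2<C^2=1$, which is again impossible. Thus $\tau=0$, $s=1$ and $a_0=b_0=w$. This proves eqn. 15.

*Step 4: symmetry.* By eqn. 15, $K\succeq-0.6I$ and $s\ge0.9$. Let $g=(Kb)_+-(Ka)_+$, so that $g=s(a-b)+O(\xi)$. Projection onto the orthant is firmly non-expansive, so

$$\|g\|^2\le g^\top K(b-a)\le\tfrac23\|g\|^2+O(\xi)\|g\| .$$

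Therefore $\|a-b\|=O(\xi)$, and

$$sa=(Ha+\tau\omega)_++O(\xi),\qquad\omega^\top a=1+O(\xi). \tag{16}$$

*Step 5: the sizes of $s-1$ and $x$.* Now write $a_0=\rho w+\zeta z$, $h=\|x\|_1/\sqrt m$ and $\eta=|\tau|+h$. Let $\simeq$ denote equality up to $o(\eta)+O(\xi)$.

The first two coordinates in eqn. 16 are not clipped, and $t\|x\|_1=o(h)$. Taking inner products with $w$ and $z$, and using $\omega^\top a=\rho+2\zeta+h$, we find

$$s-1\simeq\tau,\qquad\zeta\simeq\tfrac43\tau,\qquad1-\rho\simeq h+\tfrac83\tau .$$

Consequently,

$$\|x\|^2=s-\rho^2-\zeta^2\simeq2h+\tfrac{19}3\tau . \tag{17}$$

Take the inner product of the last $n$ coordinates of eqn. 16 with $x$. Removing the positive part costs only $O(\xi)$, because the positive and negative parts of a vector are orthogonal. This gives

$$(s-1)\|x\|^2-\tau h+x^\top Qx/m=ta_1\sqrt m\,h+O(\xi).$$

Since $x^\top Qx/m\ge h^2/20$, substitution yields

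$$\tfrac{19}3\tau^2+\tau h+\tfrac1{20}h^2\le o(\eta^2)+O\big(t\sqrt m\,\eta+\xi\big).$$

The form on the left is positive definite, because $4\cdot\frac{19}3\cdot\frac1{20}>1$. As $\xi=t^2$, we conclude that $\eta=O(t\sqrt m)$, and so $|s-1|=O(t\sqrt m)$.

For a lower bound on $x$, eqn. 17 and $\|x\|^2\ge0$ give $\tau\ge-O(h+\xi)$. Any of the last $n$ coordinates of eqn. 16 gives

$$sx_i\ge x_i-(Qx)_i/m+ta_1+\tau/\sqrt m-O(\xi).$$

Since $a_1\ge0.9$, it follows that $t=O(\|x\|_1+\xi)$. Hence $\|x\|_1=\Omega(t)$.

*Step 6: decoding.* Let $\bar x=x/\|x\|_1$. This is the vector of the last $n$ coordinates of $u$, normalized to unit sum. By eqn. 14 and $\|a-b\|=O(\xi)$, whenever $\bar x_i>0$ we have

$$(Q\bar x)_i-(Q\bar x)_j\le m\cdot O\big(|s-1|+\xi/t\big)=O(tm^{3/2})=O(\sigma_0/\sqrt m).$$

For large $L_0$ this is eqn. 12. □

**Proof of Proposition 6:** First let $d=2$. Take a single graph, an upper bound $n\ge k$ on its number of vertices, and $\ell=160n$. With $T$ from eqn. 4 and $\Lambda=2kN$, put

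$$\hat T=\mathrm{diag}(\Lambda I_{k-1},\,T),\qquad\hat m=m+(k-1)\Lambda,\qquad \hat G=(\hat T+\hat\beta\,\mathbf 1\mathbf 1^\top)/\hat m,$$

where $\hat\beta$ gives unit sum. By eqn. 7, $\hat\beta=\beta N^2/(N+k-1)^2\ge4n/N^2$, so $\hat G\ge0$. For $P\in\mathcal Q_k$ and $X=\hat mP$, the quantity $\hat m^2\|\hat G-P\|_F^2$ equals $\|\hat T-X\|_F^2$ plus a known constant.

For a yes-instance, take $t=1/2$ in eqn. 10. The product $(\mu^\top y)(\nu^\top y)$ is at most $\sqrt{N(n+1)}<m$ at $\phi=0$, and at least $3\ell^2/8>m$ at $\phi=\pi/4$. It therefore equals $m$ for some $\phi$ in between. Then $X=\mathrm{diag}(\Lambda I_{k-1},\,Ryy^\top S^\top)$ is feasible, and

$$\|\hat T-X\|_F^2=\|T\|_F^2-1-\frac1{2N^2}.$$

For a no-instance, we claim that $\|\hat T-X\|_F^2\ge\|T\|_F^2-1$ for every sum $X=\sum_{j=1}^kX^j$ of non-negative matrices of rank at most one. We may assume $\|\hat T-X\|_F^2\le\|T\|_F^2\le N$.

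For each $i<k$, some component then has $X^j_{ii}\ge(\Lambda-\sqrt N)/k\ge N$. Two indices $i\ne i'$ cannot share such a component. Otherwise $X^j_{ii'}X^j_{i'i}=X^j_{ii}X^j_{i'i'}\ge N^2$, although both off-diagonal entries are at most $\sqrt N$. So we may relabel the components to have $X^j_{jj}\ge N$ for $j<k$.

Let $X_0^j$ be the lower right $N\times N$ block of $X^j$. For $j<k$, consider column $j$ and row $j$ of $X^j$, restricted to the last $N$ indices. Their outer product is $X^j_{jj}X_0^j$, so their squared norms sum to at least $2\|X_0^j\|_F$. The matrix $\hat T$ is zero in those positions. Eqn. 8 gives $\langle T,X_0^j\rangle\le\|X_0^j\|_F$ for every $j$. By non-negativity,

$$\|\hat T-X\|_F^2\ge2\sum_{j<k}\|X_0^j\|_F+\|T\|_F^2-2\sum_{j\le k}\|X_0^j\|_F+\|X_0^k\|_F^2\ge\|T\|_F^2-1 .$$

All numbers involved have polynomially bounded numerators and denominators. The loss is at most 2, and the gap between the two cases is $1/(2N^2\hat m^2)$. This proves both claims for $d=2$.

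For $d>2$, take the outer product of $\hat G$ with $d-2$ uniform binary distributions. Averaging over the new modes is an orthogonal projection that fixes the data and maps $\mathcal Q_k$ into itself. The optimal value is therefore $2^{2-d}$ times that of the matrix problem. □
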